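# Smoothness meets the curse of dimensionality: optimal tests for log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-concavity is a widely used shape constraint, and universal inference has made it possible to test it with finite-sample validity in any dimension. However, it has not been known how small a departure from log-concavity a valid test can detect. We determine this minimax rate, to within a factor $(\log n)^2$, for every dimension $d$ and every Hölder smoothness $s$ of the alternative. The null contains all log-concave densities, and departures are measured in $L^1$ on a fixed window. The rate has four regimes. For $s>2$, log-concavity can be tested more accurately than a log-concave density can be estimated. Smoothness stops helping at the rate $n^{-8/(d+7)}$, which cannot be improved even for a known analytic alternative. Consequently, known smooth alternatives can all be detected at the parametric rate if and only if $d\le 9$. The proof rests on a sharp stability theorem for averages of log-concave densities.

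## 1 Introduction

A density on $\mathbb R^d$ is log-concave if it equals $e^{-V}$ for a convex function $V$. This assumption covers many standard families, allows maximum likelihood estimation without tuning parameters (Cule et al., 2010), and has useful consequences in economics and reliability (Bagnoli and Bergstrom, 2005). Let $\mathcal F_d$ be the class of such densities. Given iid observations $Y_1,\dots,Y_n$ from $f^*$, we wish to test $H_0:f^*\in\mathcal F_d$.

Cule et al. (2010) and Chen and Samworth (2013) propose resampling tests without proofs of validity. Dunn et al. (2021) obtain finite-sample validity from the universal likelihood ratio test (LRT) of Wasserman et al. (2020), and they prove consistency. In their simulations, the power of this test falls quickly with $d$, even when an oracle supplies the true density. Their random projection variant often does better, but they show that it is blind to certain Gaussian mixtures. They ask how power depends on the dimension, the sample size and the signal. Gangrade et al. (2023) give a sequential version of the universal LRT, and a recent preprint (arXiv:2612.37368) attains the optimal exponential rate at a fixed alternative. These works do not identify the smallest signal that some valid test can detect.

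More is known about neighboring problems. Acharya et al. (2015) and Cheng et al. (2024) bound the sample complexity of testing univariate discrete log-concavity. Juditsky and Nemirovski (2002) show that testing convexity of a smooth univariate signal is about as hard as estimating it. Song et al. (2020) conjecture the corresponding rate $n^{-s/(2s+d)}$, $s\ge2$, for multivariate regression.

To state our result, let $Q=[-1,1]^d$ and define
$$\delta(f)=\inf\Big\{\int_Q|f-g|:\ g\ge0\text{ is a log-concave function}\Big\}.$$
Thus $\delta(f)$ measures the failure of log-concavity on $Q$. Let $\mathcal A_s(\varepsilon)$ be the set of densities $f$ on $\mathbb R^d$ such that
$$\|\log f\|_{C^s(2Q)}\le M\qquad\text{and}\qquad\delta(f)\ge\varepsilon .$$
Here $C^s$ is the Hölder norm, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. We assume nothing about $f$ outside $2Q$. After rescaling, every positive smooth density that is not log-concave lies in such a class.

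Fix $\alpha\in(0,1/2)$. A test is *valid* if it rejects with probability at most $\alpha$ under every member of $\mathcal F_d$, smooth or not. Let $\varepsilon_n^*$ be the infimum of those $\varepsilon$ for which some valid test has power at least $1-\alpha$ throughout $\mathcal A_s(\varepsilon)$.

**Theorem 1.** *Let $d\ge1$, $s>0$ and $M\ge M_0(d,s)$. Put $s_d=\infty$ for $d\le9$ and $s_d=8d/(d-9)$ for $d\ge10$, and define*
$$\rho_n=\begin{cases}n^{-2s/(4s+d)},&0<s\le1,\\ n^{-2/(d+4)},&1<s\le2,\\ n^{-s/(2s+d)},&2<s<s_d,\\ n^{-8/(d+7)},&s\ge s_d.\end{cases}$$
*There are constants $c,C>0$, depending only on $d,s,M,\alpha$, such that for all large $n$,*
$$c\,\rho_n(\log n)^{-2}\le\varepsilon_n^*\le C\rho_n .$$
*In the first and fourth regimes, the lower bound holds without the logarithm.*

The first two regimes follow by adapting known techniques. Our main contribution concerns $s>2$. Up to logarithms, the minimax rate for estimating a log-concave density in total variation is $n^{-2/(d+4)}$ (Kur et al., 2019). For $s>2$, an optimal test must therefore rule out every null density at a precision to which that density cannot be learned. The fourth regime shows that the analogue of the regression conjecture is false for log-concavity once $d\ge10$.

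Section 2 presents the stability theorem behind the upper bounds. Section 3 describes the tests. Section 4 gives the example responsible for the fourth regime, and it shows that the universal LRT cannot improve on $n^{-1/d}$ when $d\ge3$. Section 5 states the validity and power of our main test. The appendix contains all proofs. Throughout, $\lesssim$ hides constants that depend only on fixed parameters such as $d,s,M,\alpha$.

## 2 Averages of Log-concave Densities

A valid test remains valid when the null density $g$ is drawn at random. Averages of convex functions are convex, but averages of log-concave densities can approximate any density. Hence a random null can imitate an alternative $q$ by arranging that $\mathbb Eg=q$. A test must then detect the fluctuations of $g$ around $q$. The next theorem says that these fluctuations must be visible to a quadratic form of limited size.

Let $q=e^{-W}$ be a positive function on $2Q$, and let $\varepsilon\in(0,1)$. We consider two cases:

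- **Case (a):** $\|W\|_{C^2(2Q)}\le M$ and $N=\varepsilon^{-d/4}$.
- **Case (b):** $d\ge4$, $\|W\|_{C^4(2Q)}\le M$ and $N=\varepsilon^{-(d-1)/4}$.

Put $D=\frac32Q$ and $v_g=g/q-1$. Unless marked otherwise, inner products and $\|\cdot\|_2$ refer to $L^2(D)$. Let $\mathcal H$ be the set of symmetric operators on $L^2(D)$ with
$$0\preceq H\preceq\varepsilon^{-1}\mathrm{Id},\qquad\|H\|_{\rm HS}^2\le N,$$
where HS denotes the Hilbert–Schmidt norm.

**Theorem 2.** *In either case, let $g$ be a random log-concave function that takes finitely many values and satisfies $|\log(g/q)|\le M'\varepsilon^{1/4}$ on $D$. Then*
$$\delta(q)\le C\Big(\varepsilon+\|\mathbb Ev_g\|_2+\sup_{H\in\mathcal H}\mathbb E\langle Hv_g,v_g\rangle\Big),$$
*where $C$ depends only on $d,M,M'$.*

The intuition for Case (a) is as follows. Convexity limits fluctuations of $\log g$ at length scale $\ell$ to amplitude $\ell^2$. They therefore move $\log\mathbb Eg$ away from the concave function $\mathbb E\log g$ by only $\ell^4$. So it suffices to monitor $\ell^{-d}$ cells of side $\ell=\varepsilon^{1/4}$.

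Case (b) saves one dimension. Fluctuations can create a violation only along segments on which $\mathbb E\log g$ is almost affine. Around such a segment, we can replace a row of cells by one tube.

## 3 Tests for Log-concavity

We write $P_n$ for the empirical measure and $q(B)=\int_Bq$.

### 3.1 A Test with a Smooth Pilot

Like the universal LRT, our main test starts from a pilot $q$ that is independent of the test sample. We compare the data with $q$ through one linear and one quadratic functional. Both are chosen in advance to separate $q$ from all plausible null densities at once, so no null density is fitted to the test sample.

For $y\in\mathbb R^d$, let $Z_y$ be the signed measure given by a point mass of weight $\mathbf 1_D(y)/q(y)$ at $y$, minus Lebesgue measure on $D$. If $Y\sim f$, then $\mathbb EZ_Y$ has density $v_f$ on $D$. We identify $H\in\mathcal H$ with its kernel.

> **Algorithm 1.** Test of $H_0:f^*\in\mathcal F_d$ with a pilot.
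>
> **Input:** Observations $Y_1,\dots,Y_n$, pilot $q$, resolution $\varepsilon$, constant $C_1$.
>
> **Output:** The test result.
>
> 1. Partition $2Q$ into congruent cubes of side between $\varepsilon^{1/8}/2$ and $\varepsilon^{1/8}$. If some cube $B$ has $|P_n(B)/q(B)-1|>2\varepsilon^{1/4}$, stop without rejecting.
> 2. Let $\mathcal G$ be the set of $g\in\mathcal F_d$ with $|g(B)/q(B)-1|\le3\varepsilon^{1/4}$ for all these cubes. If $\mathcal G$ is empty, reject.
> 3. Choose $\varphi$ with $\|\varphi\|_2\le1$ and $H\in\mathcal H$ to maximize
> $$A=\inf_{g\in\mathcal G}\{\langle\varphi,v_g\rangle+\langle Hv_g,v_g\rangle\}.$$
> 4. Reject if $T_n<A-C_1\varepsilon$, where
> $$T_n=\frac1n\sum_i\int\varphi\,dZ_{Y_i}+\frac2{n(n-1)}\sum_{i\ne j}\iint H\,dZ_{Y_i}\,dZ_{Y_j}.$$

### 3.2 A Test for Rough Alternatives

When $s\le2$, we can afford to learn the null density first. Algorithm 2 adapts the learn-then-test strategy of Acharya et al. (2015).

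Let $\mathcal N$ be a minimal $\varepsilon$-net, in supremum norm on $Q$, of the functions $e^{-V}$ with $V$ convex, $|V|\le C_0$ and Lipschitz constant at most $C_0$. Bronshtein (1976) shows that $\log|\mathcal N|\lesssim\varepsilon^{-d/2}$. Let $\Pi$ be the $L^2(Q)$ projection onto functions that are affine on each cube of a grid of side $h\asymp\varepsilon^{1/s}$.

> **Algorithm 2.** Test of $H_0:f^*\in\mathcal F_d$ for $s\le2$.
>
> **Input:** Observations $Y_1,\dots,Y_n$, resolution $\varepsilon$, constants $C_0,C_1$.
>
> **Output:** The test result.
>
> 1. Partition $2Q$ into cubes of side $1/16$. If some cube has $P_n(B)<e^{-M}|B|/2$, stop without rejecting.
> 2. On the first half of the data, choose $\hat g\in\mathcal N$ to minimize $\int_Qg^2-2\int_Qg\,dP_{n/2}$.
> 3. On the second half, compute the unbiased second-order U-statistic for $\|\Pi(f^*-\hat g)\|_{L^2(Q)}^2$. Reject if it exceeds $C_1\varepsilon^2$.

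## 4 Example: Testing Log-concavity of a Perturbed Cone

### 4.1 A Full Oracle Cannot Remove the Curse of Dimensionality

Let $d\ge2$, write $x=(x',x_d)$, and consider
$$f_\theta(x)\propto\exp\Big\{-\frac{|x'|^2}{x_d+3}+\theta x_d^2\Big\}\mathbf 1_{2Q}(x),\qquad0\le\theta\le1.$$
The function $|x'|^2/(x_d+3)$ is convex, and it is affine along rays from $(0,-3)$. Thus $f_0$ is log-concave, and $f_\theta$ is not when $\theta>0$. Within this analytic family, $\theta$ can be estimated at rate $n^{-1/2}$. A test that is valid on all of $\mathcal F_d$ may need a much stronger signal.

**Theorem 3.** *We have $\delta(f_\theta)\gtrsim\theta$. For every $\eta>0$ there is $c>0$ such that, for all large $n$ and all $\theta\le cn^{-8/(d+7)}$, every valid test has power at most $\alpha+\eta$ against $f_\theta$. The test may depend on $\theta$.*

The proof perturbs the slope of the cone at random, by about $\ell^2$, on $\ell^{-(d-1)}$ thin bundles of rays. An average of exponentials is log-convex along each ray, and this produces a violation of size $\ell^4$. The random slopes cannot be detected until $n\ell^4$ reaches $\ell^{-(d-1)/2}$.

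### 4.2 Comparison with the Universal LRT

The universal LRT of Dunn et al. (2021) fits a numerator density on half of the data. On the other half, it divides the likelihood of this density by the maximum log-concave likelihood. It rejects when an average of such ratios over random splits reaches $1/\alpha$.

**Theorem 4.** *Let $d\ge3$, $s>0$ and $M\ge M_0(d,s)$. There are $c>0$ and alternatives in $\mathcal A_s(cn^{-1/d})$ against which the power of the universal LRT tends to zero. This holds for every numerator, including the true density, and for every number of splits.*

For instance, when $d=9$, the full oracle universal LRT misses violations of size $n^{-1/9}$. Algorithm 1 detects violations of size $n^{-1/2}$.

## 5 Theoretical Power of the Pilot Test

### 5.1 Assumptions

**Assumption 1.** *(Smoothness of the pilot)* The pilot is independent of the test sample and satisfies Case (a) or Case (b). In addition, $n\ge\max(\varepsilon^{-2},\sqrt N/\varepsilon)$.

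The last condition says that $\varepsilon\ge\max(n^{-1/2},n^{-8/(d+8)})$ in Case (a), and $\varepsilon\ge\max(n^{-1/2},n^{-8/(d+7)})$ in Case (b). Assumption 1 does not involve $f^*$, so the statistician can enforce it. The next assumption is needed only for power.

**Assumption 2.** *(Accuracy of the pilot)* $\|f^*/q-1\|_{L^2(2Q)}\le\varepsilon$ and $\|f^*/q-1\|_{L^\infty(2Q)}\le\varepsilon^{1/4}$.

### 5.2 Result and Proof Sketch

**Theorem 5.** *There are $\varepsilon_0,C_1,C_2>0$, depending only on $d,M,\alpha$, such that the following holds for $\varepsilon\le\varepsilon_0$. Under Assumption 1, Algorithm 1 is valid. If Assumption 2 also holds and $\delta(f^*)\ge C_2\varepsilon$, then it rejects with probability at least $1-\alpha/2$.*

*Proof sketch.* Step 1 handles null densities outside $\mathcal G$. For the others, Theorem 2 and the minimax theorem give $A\ge c\,\delta(q)-\varepsilon$. The mean of $T_n$ is at least $A$ on $\mathcal G$, and it is at most $3\varepsilon$ under Assumption 2. The constraints defining $\mathcal H$ make the variance small enough to resolve this gap. ∎

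We can apply Theorem 5 to each of the three kinds of pilot that Dunn et al. (2021) consider.

**Full Oracle.** If $\log f^*$ is $C^4$ on $2Q$ and $q=f^*$, the test detects violations of order $\max(n^{-1/2},n^{-8/(d+7)})$. This is optimal up to constants. The second term is necessary by Theorem 3, and the first is the usual two-point bound. Hence the parametric rate is attainable exactly when $d\le9$.

**Partial Oracle.** The same rate holds in a parametric family with a $\sqrt n$-consistent estimator, provided that on $2Q$ the log densities are bounded in $C^4$ and uniformly Lipschitz in the parameter.

**Fully Nonparametric.** A standard density estimator, fitted on a separate half of the data, gives the last two regimes of Theorem 1.

## 6 Conclusion

We have found the minimax exponent for testing log-concavity on a window, for all dimensions and all degrees of smoothness. Against known smooth alternatives with $d\le9$, the dimension need not affect the rate, although it does affect the rate of the universal LRT. From $d=10$ onward, it affects every valid test.

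Some questions remain. Our bounds in the two middle regimes differ by $(\log n)^2$. The upper bounds concern violations inside a region where the alternative is positive and smooth, so they do not cover violations confined to the far tails or to the edge of the support. Our tests use knowledge of $s$ and $M$, and we have not tracked how the constants depend on $d$. Finally, we do not give an efficient implementation of Step 3 of Algorithm 1.

## Appendix A: Proofs of Theoretical Results

We write $\operatorname{avg}_B$ for the Lebesgue average over $B$, and $B_r$ for the closed ball of radius $r$ about the origin. Derivatives of convex functions are understood as distributions.

### A.1 Preliminary Lemmas

**Lemma 1.** *(i) Let $F$ be convex on an open convex set $O$. Let $\Omega\in C_c^\infty(O)$ be nonnegative, and positive on a compact convex set $E$. Then any two subgradients of $F$ at points of $E$ differ by at most $C(E,\Omega)\int\Omega\,\Delta F$.*

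*(ii) A nonnegative concave function on a convex body in $\mathbb R^d$ is at most $d+1$ times its average.*

*Proof.* (i) On a convex neighborhood $E'$ of $E$, the weight $\Omega$ is bounded below. Since $\|\nabla^2F\|\le\Delta F$, two applications of the Poincaré inequality give an affine function $a$ with $\|F-a\|_{L^1(E')}\lesssim\int\Omega\,\Delta F$. The Lipschitz constant of a convex function near $E$ is bounded by a multiple of its $L^1(E')$ norm (Evans and Gariepy, 1992, Section 6.3).

(ii) The region under the graph contains the cone over the body with apex at any point of the graph. ∎

**Lemma 2.** *Partition $2Q$ into cubes of side $\tau\le1/16$, and let $g=e^{-V}\in\mathcal F_d$.*

*(i) If $\operatorname{avg}_Bg\ge c_0>0$ for every cube, then $V$ is bounded and Lipschitz on $\frac74Q$, with constants depending only on $c_0$ and $d$.*

*(ii) For small $\varepsilon$, every $g\in\mathcal G$ satisfies $|V-W|\lesssim\varepsilon^{1/4}$ on $D$.*

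*Proof.* (i) Each corner cube contains a point where $g\ge c_0$. So $g\ge c_0$ on the convex hull of these points, which contains $E=(2-\tau)Q$. For $x\in E$, we get $g\ge\sqrt{c_0g(x)}$ on $(x+E)/2$. This set has volume at least one, so $g(x)\le1/c_0$. A bounded convex function on $E$ is Lipschitz on $\frac74Q$.

(ii) Here $\tau^2\asymp\varepsilon^{1/4}$, and (i) applies. For Lipschitz $F$, we have $-\log\operatorname{avg}_Be^{-F}=\operatorname{avg}_BF+O(\tau^2)$. Hence $|\operatorname{avg}_B(V-W)|\lesssim\tau^2$ for cubes inside $\frac74Q$.

Fix $x\in D$, let $B$ be its cube, and let $F$ be $V$ minus the tangent plane of $W$ at $x$. The averages of $F$ over $B$ and its neighbors are $O(\tau^2)$. By Jensen's inequality, $F\le C\tau^2$ at the centers of these cubes, and therefore on $B$. Lemma 1(ii), applied to $C\tau^2-F$ on $B$, gives $F(x)\ge-C'\tau^2$. ∎

**Lemma 3.** *Suppose $|\log f|\le M$ at the three points $x$ and $x\pm y$, and*
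$$\log f(x+y)+\log f(x-y)-2\log f(x)\ge a$$
*for some $a\in(0,1]$. Then every log-concave $g$ satisfies $|f-g|\ge e^{-M}a/10$ at one of these points.*

*Proof.* Otherwise $|\log(g/f)|\le a/9$ at all three points. The second difference of $\log g$ is then positive, which is impossible. ∎

### A.2 Stability of Averages

*Proof of Theorem 2.* Since $\delta(q)\lesssim1$, we may assume that $\varepsilon$ is small. Write
$$g=e^{-V},\qquad u=W-V,\qquad v=e^u-1,\qquad U=\mathbb EV,\qquad\beta=\sup_{H\in\mathcal H}\mathbb E\langle Hv,v\rangle .$$
The function $U$ is convex. On $D$ we have
$$|u|\lesssim\varepsilon^{1/4},\qquad|v-u|\le u^2\lesssim\varepsilon^{1/2}.\tag{1}$$
Put $D_1=\frac54Q$. Fix smooth even probability densities $\kappa$ and $\kappa_1$ on $\mathbb R^d$. We take $\kappa$ supported in $B_1$, and $\kappa_1$ positive on $B_1$ and supported in the interior of $B_2$.

**Step 1:** *Bound $W-U$ using balls. This proves Case (a).*

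Let $\ell=\varepsilon^{1/4}$. Cover $D_1$ by $O(\ell^{-d})$ balls $x_i+B_\ell$ whose doubles have bounded overlap. We apply Lemma 1(i) to $z\mapsto V(x_i+\ell z)$ with weight $\kappa_1$. Since $W$ has bounded second derivatives, both $V$ and $W$ differ from affine functions on $x_i+B_\ell$ by at most
$$C\ell^2+C\Big|\int u(x_i+\ell z)\,\Delta\kappa_1(z)\,dz\Big|.$$
The same therefore holds for $u$. The integrals of $u(x_i+\ell z)$ against $\kappa$ and $\nabla\kappa$ determine its affine approximation, up to the same error. Using (1) to replace $u$ by $v$ in these $d+2$ integrals, we obtain
$$\sup_{x_i+B_\ell}u^2\lesssim\varepsilon+\sum_{k=1}^{d+2}\langle\chi_{ik},v\rangle^2,\qquad|\chi_{ik}|\lesssim\ell^{-d}\mathbf 1_{x_i+B_{2\ell}},$$
with nonrandom functions $\chi_{ik}$.

The positive operator $\ell^d\sum_{i,k}\chi_{ik}\otimes\chi_{ik}$ has norm $O(1)$ and trace $O(\ell^{-d})$. Its squared Hilbert–Schmidt norm is therefore $O(\varepsilon^{-d/4})$. Thus $\mathbb E\int_{D_1}u^2\lesssim\varepsilon+(\varepsilon^{-d/4}/N)^{1/2}\beta$. Since $W-U=\mathbb Eu$, inequality (1) gives
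$$\|W-U\|_{L^1(D_1)}\lesssim\|\mathbb Ev\|_2+\varepsilon+(\varepsilon^{-d/4}/N)^{1/2}\beta.\tag{2}$$
Now $\delta(q)\le\int_Q|e^{-W}-e^{-U}|$, which proves Case (a). In Case (b), the last term of (2) is $\varepsilon^{-1/8}\beta$. The remaining steps remove this loss.

**Step 2:** *Triangulate the convex envelope of $-\log\mathbb Eg$.*

Put
$$w=U-V,\qquad S=\log\mathbb Ee^w,\qquad\overline W=U-S=-\log\mathbb Eg .$$
Then $|w|,|S|\lesssim\varepsilon^{1/4}$. Also $\overline W=W-\log(1+\mathbb Ev)$, so $|\overline W-W|\le2|\mathbb Ev|$.

Take a cubical grid of $Q$ so fine that $\overline W$ oscillates by at most $\varepsilon$ on each grid cube. Let $\Gamma$ be the largest convex function on $Q$ that is at most $\overline W$ at the grid points. By convexity, $\min_Q\overline W\le\Gamma\le\overline W+\varepsilon$ on $Q$. Consequently
$$\delta(q)\lesssim\int_Q|W-\Gamma|\le C\|\mathbb Ev\|_2+C\varepsilon+\int_Q(\overline W-\Gamma).\tag{3}$$

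The function $\Gamma$ is polyhedral. Triangulating its faces divides $Q$ into finitely many nonrandom simplices $T$ with disjoint interiors. On each of them, $\Gamma$ is the affine interpolant of $\overline W$ at the vertices.

**Step 3:** *Bound the gap on one simplex by the variance of a slope.*

Fix $T$, with vertices $y_0,\dots,y_d$. For $x=\sum_i\lambda_iy_i\in T$ and a function $F$, define
$$\gamma_F(x)=\sum_i\lambda_iF(y_i)-F(x),\qquad\bar\gamma_F=\operatorname{avg}_T\gamma_F .$$
If $F$ is convex, then $0\le\gamma_F\le(d+1)\bar\gamma_F$ by Lemma 1(ii). We have $\gamma_{\overline W}=\Gamma-\overline W\le\varepsilon$. Since $U$ and $V$ are within $O(\varepsilon^{1/4})$ of $\overline W$, it follows that
$$\bar\gamma_U,\ \bar\gamma_V\lesssim\varepsilon^{1/4},\qquad\mathbb E\bar\gamma_V=\bar\gamma_U.\tag{4}$$

For fixed $x$, let $\widetilde{\mathbb E}$ denote expectation reweighted by $e^{w(x)}/\mathbb Ee^{w(x)}$. This weight lies in $[1/2,2]$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
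$$S(y_i)-S(x)=\log\widetilde{\mathbb E}e^{w(y_i)-w(x)}\le\widetilde{\mathbb E}[w(y_i)-w(x)]+2\,\mathbb E(\operatorname{osc}_Tw)^2 .$$
We average this inequality with weights $\lambda_i$. Since $\gamma_V\ge0$, we have $\widetilde{\mathbb E}\gamma_w=\gamma_U-\widetilde{\mathbb E}\gamma_V\le\gamma_U/2$. Therefore, on $T$,
$$\overline W-\Gamma=\gamma_S-\gamma_U\le-\tfrac12\gamma_U+2\,\mathbb E(\operatorname{osc}_Tw)^2.\tag{5}$$

Let $x_T$ be an affine map from the standard simplex in $\mathbb R^d$ onto $T$. Let $\ell\lesssim\varepsilon^{1/8}$ be a width, which we choose in Step 5, and put
$$F^\sharp(\lambda,z)=F(x_T(\lambda)+\ell z).$$
Fix a smooth probability density $\omega$ whose support is a ball in the interior of the standard simplex. Define the average slope
$$I(F;z)=\int\nabla_\lambda F^\sharp(\lambda,z)\,\omega(\lambda)\,d\lambda=-\int F^\sharp(\lambda,z)\,\nabla\omega(\lambda)\,d\lambda .$$

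On $T$, the function $w$ is within $C(\bar\gamma_U+\bar\gamma_V)$ of its affine interpolant. The vector $I(w;0)$ gives the $\lambda$-gradient of that interpolant, up to the same error. Hence $\operatorname{osc}_Tw\lesssim|I(w;0)|+\bar\gamma_U+\bar\gamma_V$. By (4), $\mathbb E(\bar\gamma_U+\bar\gamma_V)^2\lesssim\varepsilon^{1/4}\bar\gamma_U$. For small $\varepsilon$, (5) now gives
$$\operatorname{avg}_T(\overline W-\Gamma)\le-\tfrac14\bar\gamma_U+C\,\mathbb E|I(w;0)|^2.\tag{6}$$

**Step 4:** *Compare the slope on $T$ with its average over a tube.*

Fix a smooth $\omega_1\ge0$ that is supported in the interior of the standard simplex and positive on the support of $\omega$. Define the linear functionals
$$\bar I(F)=\int I(F;z)\,\kappa(z)\,dz,$$
$$J(F)=\int_0^1\!\!\iint\Delta_\lambda F^\sharp(\lambda,tz)\,\omega(\lambda)\kappa(z)\,d\lambda\,dz\,dt,$$
$$K(F)=\iint(\Delta_\lambda+\Delta_z)F^\sharp(\lambda,z)\,\omega_1(\lambda)\kappa_1(z)\,d\lambda\,dz .$$
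For convex $F$, both $J(F)$ and $K(F)$ are nonnegative, and we claim that
$$|\bar I(F)-I(F;0)|^2\lesssim K(F)\min\{J(F),K(F)\}.\tag{7}$$

By mollification, we may take $F$ smooth. Lemma 1(i), applied in $\mathbb R^{2d}$, shows that $\nabla F^\sharp$ oscillates by $O(K(F))$ on $\operatorname{supp}\omega\times B_1$. This gives the bound $K(F)^2$. For the other bound, fix $z\in B_1$ and put $G(\lambda,t)=F^\sharp(\lambda,tz)$. Its Hessian is positive semidefinite, so $|\partial_t\nabla_\lambda G|^2\le\Delta_\lambda G\cdot\partial_t^2G$. By the Cauchy–Schwarz inequality,
$$|I(F;z)-I(F;0)|^2\le\Big(\int_0^1\!\!\int\Delta_\lambda G\,\omega\Big)\Big(\int_0^1\!\!\int\partial_t^2G\,\omega\Big).$$
The second factor is an average increment of $\partial_tG$, so it is $O(K(F))$. Averaging over $z$ proves (7).

We apply (7) to $V=W-u$. Either $K(V)\le2|K(W)|$ or $K(V)\le2|K(u)|$. In both cases,
$$|\bar I(V)-I(V;0)|^2\lesssim|K(W)|\,J(V)+K(u)^2 .$$
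The quantity $\mathbb E|I(w;0)|^2$ is the total variance of $I(V;0)$, so it is at most $\mathbb E|I(V;0)-\bar I(W)|^2$. Since $\mathbb EJ(V)=J(U)$, we conclude that
$$\mathbb E|I(w;0)|^2\lesssim|K(W)|\,J(U)+\mathbb E\big[K(u)^2+|\bar I(u)|^2\big].\tag{8}$$

Next we use the $C^4$ bound. Let $L$ be the diameter of $T$, and set
$$e_T=\operatorname{avg}_T|W-U|+\int_0^1\!\!\int\operatorname{avg}_{T+t\ell z}|W-U|\;\kappa(z)\,dz\,dt .$$
Note that $e_T\lesssim\varepsilon^{1/4}$. Taylor's theorem gives $\Delta_zW^\sharp=O(\ell^2)$ and
$$\Delta_\lambda W^\sharp(\lambda,z)=\Delta_\lambda W^\sharp(\lambda,0)+(\text{a term linear in }z)+O(L^2\ell^2).$$
The linear term integrates to zero, because $\kappa$ and $\kappa_1$ are even. Integrating by parts, the integral of $\Delta_\lambda W^\sharp(\lambda,0)$ against $\omega$ or $\omega_1$ is $O(\operatorname{avg}_T|W-a|)$ for every affine $a$. Taking $a$ to be the interpolant of $U$ bounds it by $O(\bar\gamma_U+e_T)$. Similarly, $|J(U-W)|\lesssim e_T$. Hence
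$$|K(W)|\lesssim\ell^2+\bar\gamma_U+e_T,\qquad J(U)\lesssim L^2\ell^2+\bar\gamma_U+e_T .$$
Since $\ell^2,\bar\gamma_U,e_T\lesssim\varepsilon^{1/4}$, the product of these bounds is $O(L^2\ell^4+\varepsilon^{1/4}(\bar\gamma_U+e_T))$.

By (1), replacing $u$ with $v$ in (8) costs $O(\varepsilon)$. We substitute into (6), where the negative term absorbs $C\varepsilon^{1/4}\bar\gamma_U$. This yields
$$\operatorname{avg}_T(\overline W-\Gamma)\le C\Big(\varepsilon+L^2\ell^4+\varepsilon^{1/4}e_T+\mathbb E\big[K(v)^2+|\bar I(v)|^2\big]\Big).\tag{9}$$

**Step 5:** *Choose the widths and sum over the simplices.*

Choose an integer $j_*$ with $2^{-j_*}\asymp\varepsilon^{1/4}$. For $0\le j<j_*$, class $j$ consists of the simplices with $2^{-j-1}<L/\operatorname{diam}Q\le2^{-j}$. Class $j_*$ contains the rest. In class $j$ we use $\ell=2^{j/2}\varepsilon^{1/4}$. Then $\ell\lesssim\varepsilon^{1/8}$, $L^2\ell^4\lesssim\varepsilon$ and $T+B_{2\ell}\subset D_1$.

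The simplices in one class have disjoint interiors and share the same $\ell$. Therefore
$$\sum_T|T|e_T\lesssim\log(1/\varepsilon)\,\|W-U\|_{L^1(D_1)} .$$
Since $\varepsilon^{1/8}\log(1/\varepsilon)\lesssim1$, inequality (2) gives
$$\varepsilon^{1/4}\sum_T|T|e_T\lesssim\|\mathbb Ev\|_2+\varepsilon+\beta.\tag{10}$$

Let $p_T$ be the density of the sum of independent uniform points from $T$ and $B_{2\ell}$. After integration by parts, $K(v)$ and each coordinate of $\bar I(v)$ have the form $\langle\chi,v\rangle$ with $|\chi|\lesssim p_T$. Let $H_j$ be the sum of $|T|\,\chi\otimes\chi$ over these functionals and over all $T$ in class $j$.

Within one class, $\sum_T|T|p_T\le1$. The Cauchy–Schwarz inequality therefore gives $\|H_j\|_{\rm op}\lesssim1$. Also $\operatorname{tr}H_j\lesssim\max_T\|p_T\|_\infty$.

A section of $T$ perpendicular to a diameter has $(d-1)$-volume at most $d|T|/L$. This is because $T$ contains the cones joining that section to the two ends of the diameter. A ball of radius $2\ell$ thus contains at most a fraction $4d\ell/L$ of $T$. For $j<j_*$, we get
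$$\operatorname{tr}H_j\lesssim2^j\ell^{-(d-1)}=N\,2^{-j(d-3)/2}.$$
For the last class, $\operatorname{tr}H_{j_*}\lesssim\ell^{-d}\asymp\varepsilon^{-d/8}\le N$.

Let $H=\sum_jH_j$. Since $\|H_j\|^2_{\rm HS}\le\|H_j\|_{\rm op}\operatorname{tr}H_j$ and $d\ge4$, we have
$$\|H\|_{\rm HS}\lesssim\sqrt N,\qquad\|H\|_{\rm op}\lesssim\log(1/\varepsilon).$$
So a constant multiple of $H$ lies in $\mathcal H$, and $\mathbb E\langle Hv,v\rangle\lesssim\beta$. Multiplying (9) by $|T|$, summing, and using (10), we obtain
$$\int_Q(\overline W-\Gamma)\le C(\varepsilon+\|\mathbb Ev\|_2+\beta).$$
Together with (3), this proves Case (b). ∎

### A.3 Validity and Power of Algorithm 1

*Proof of Theorem 5.* **The screening step.** Assumption 1 implies $n\ge\varepsilon^{-(d+7)/8}$. Each cube therefore satisfies $n\,q(B)\,\varepsilon^{1/2}\gtrsim\varepsilon^{-3/8}$.

By Bernstein's inequality and monotonicity of binomial tails, a null density outside $\mathcal G$ passes Step 1 with probability at most $e^{-c\varepsilon^{-3/8}}$. A density satisfying Assumption 2 fails Step 1 with probability at most $C\varepsilon^{-d/8}e^{-c\varepsilon^{-3/8}}$. Both bounds are below $\alpha/4$ when $\varepsilon_0$ is small. This settles the case $\mathcal G=\varnothing$, so we now suppose that $\mathcal G$ is nonempty.

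**Moments of $T_n$.** Let $f^*$ be bounded by a constant on $D$, and put $v=v_{f^*}$ and $b=\langle Hv,v\rangle\ge0$. Then $\mathbb ET_n=\langle\varphi,v\rangle+2b$. Since $\|Hv\|_2^2\le b/\varepsilon$, the variance formula for U-statistics gives
$$\operatorname{Var}T_n\lesssim\frac{1+\|Hv\|_2^2}n+\frac{\|H\|_{\rm HS}^2}{n^2}\lesssim\varepsilon^2+\varepsilon b .$$

**Validity.** If $f^*\in\mathcal G$, then Lemma 2 shows that $f^*$ is bounded on $D$. Also $\mathbb ET_n\ge A+b$. By Chebyshev's inequality, the rejection probability is at most $C(\varepsilon^2+\varepsilon b)/(C_1\varepsilon+b)^2$. This is at most $\alpha$ for large $C_1$.

**Power.** The allowed pairs $(\varphi,H)$ form a convex, weakly compact subset of a Hilbert space. For a finitely supported distribution on $\mathcal G$, consider the payoff $\mathbb E[\langle\varphi,v_g\rangle+\langle Hv_g,v_g\rangle]$. It is linear and weakly continuous in $(\varphi,H)$, and it is affine in the distribution. By the minimax theorem (Fan, 1953), the maximum in Step 3 is attained and equals
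$$A=\inf\Big\{\|\mathbb Ev_g\|_2+\sup_{H\in\mathcal H}\mathbb E\langle Hv_g,v_g\rangle\Big\},$$
where the infimum is over these distributions. Lemma 2(ii) and Theorem 2 give $A\ge c\,\delta(q)-\varepsilon$.

Under Assumption 2, we have $\delta(q)\ge\delta(f^*)-C\varepsilon$ and $b\le\varepsilon$. Hence $\mathbb ET_n\le3\varepsilon$ and $\operatorname{Var}T_n\lesssim\varepsilon^2$. For large $C_2$, it follows that $T_n<A-C_1\varepsilon$ with probability at least $1-\alpha/4$. ∎

### A.4 Upper Bounds in Theorem 1

**The case $s>2$.** On half of the data, compute a piecewise polynomial projection estimator $\tilde f$ on $2Q$, with mesh of order $n^{-1/(2s+d)}$. The standard bias and variance bounds (Giné and Nickl, 2016, Chapter 5) show that, for every $f^*\in\mathcal A_s(0)$, with probability at least $1-\alpha/2$,
$$\|\tilde f-f^*\|_{L^2(2Q)}\le Cn^{-s/(2s+d)},\qquad\|\tilde f-f^*\|_{L^\infty(2Q)}\le C\sqrt{\log n}\;n^{-s/(2s+d)} .$$

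From a countable uniformly dense subset of $\{q:\|\log q\|_{C^s(2Q)}\le M\}$, select a $q$ within twice these distances of $\tilde f$. If there is none, do not reject. Otherwise, run Algorithm 1 on the other half with $\varepsilon=C'\rho_n$, where $C'$ is large.

Note that $\rho_n=\max(n^{-s/(2s+d)},n^{-8/(d+7)})$. If $s<4$ or $d\le8$, then $\rho_n\ge n^{-8/(d+8)}$, and we use Case (a). Otherwise we use Case (b). Assumption 1 always holds, and for large $n$, Assumption 2 holds on the event above. Theorem 5 gives $\varepsilon_n^*\lesssim\rho_n$.

**The case $s\le2$.** We run Algorithm 2 with $\varepsilon=\rho_n=\max(n^{-2s/(4s+d)},n^{-2/(d+4)})$. Then
$$\log|\mathcal N|/n\lesssim\varepsilon^2,\qquad h^{-d}/n^2\lesssim\varepsilon^4 .$$
Suppose $f^*$ is bounded on $Q$. Conditionally on $\hat g$, the U-statistic has mean $b=\|\Pi(f^*-\hat g)\|_{L^2(Q)}^2$ and variance $O(b/n+h^{-d}/n^2)=O(\varepsilon^2b+\varepsilon^4)$.

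A null density with $f^*(B)<e^{-M}|B|/4$ for some cube passes Step 1 with probability $o(1)$, uniformly. Every other null density is within $\varepsilon$ of $\mathcal N$ by Lemma 2(i), once $C_0$ is large. Bernstein's inequality and a union bound over $\mathcal N$ then give, with probability at least $1-\alpha/2$,
$$b\le\|\hat g-f^*\|_{L^2(Q)}^2\lesssim\varepsilon^2+\log(2|\mathcal N|/\alpha)/n\lesssim\varepsilon^2 .$$
Chebyshev's inequality gives validity for large $C_1$.

An alternative passes Step 1 with probability $1-o(1)$, and it satisfies $\|f^*-\Pi f^*\|_{L^1(Q)}\lesssim h^s$. The Hessian of a Lipschitz convex function has bounded total mass on $Q$. The same is then true of $\hat g$, so $\|\hat g-\Pi\hat g\|_{L^1(Q)}\lesssim h^2\lesssim\varepsilon$. Thus $\sqrt b\ge c\,\delta(f^*)-C\varepsilon$. The power is at least $1-\alpha$ once $\delta(f^*)/\varepsilon$ is large. ∎

### A.5 Lower Bounds

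We work with Poisson processes of intensity $2nf$, where $\int f\ge3/4$. Such a process has at least $n$ points with probability $1-o(1)$. Given their number, the points are iid from $f/\int f$. Hence a test for $n$ observations gives a Poisson test with the same error probabilities up to $o(1)$, and we need not normalize exactly.

If $\mathcal L_g$ is the Poisson likelihood ratio of $g$ against $f$, then
$$\mathbb E_f[\mathcal L_g\mathcal L_{g'}]=\exp\Big\{2n\int\frac{(g-f)(g'-f)}f\Big\}.\tag{11}$$

*Proof of Theorem 3.* For $x\in Q/2$, consider the points $x$ and $x\pm(x-(0,-3))/10$. They lie in $Q$ and on one ray from $(0,-3)$. The second difference of $\log f_\theta$ over them is at least $c\theta$. Integrating Lemma 3 over $x$ gives $\delta(f_\theta)\gtrsim\theta$.

**Step 1:** *Construct random functions with mean $f_\theta$.*

Use the coordinates $t=x_d+3\in[1,5]$ and $y=x'/t$. Let $b\in C_c^\infty((-1,1)^{d-1})$ satisfy $b\ge1$ on $[-\frac12,\frac12]^{d-1}$. Put $b_j(y)=b(y/\ell-j)$ for $j\in\mathbb Z^{d-1}$. With independent uniform signs $\sigma_j$, define
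$$\xi(y)=a\ell^2\sum_j\sigma_jb_j(y),\qquad\Lambda(y,t)=\log\mathbb Ee^{-t\xi(y)}=\sum_j\log\cosh\big(a\ell^2t\,b_j(y)\big).$$
We choose the constant $a>0$ so that $\|\nabla^2\xi\|\le1/2$. Let $g_\sigma=f_\theta e^{-t\xi-\Lambda}$ and $v_\sigma=g_\sigma/f_\theta-1$ on $2Q$. Then $\mathbb Ev_\sigma=0$ and $|v_\sigma|\lesssim\ell^2$.

**Step 2:** *Show that every $g_\sigma$ is log-concave if $\ell$ is small and $\theta\le c_1\ell^4$.*

Up to an additive constant,
$$-\log g_\sigma=t\{|y|^2+\xi(y)\}+\Lambda-\theta x_d^2 .$$
At each point, we express the Euclidean Hessian in the basis $e_0=(y,1),e_1,\dots,e_{d-1}$. For a function $F(y,t)$, the entries are
$$\nabla^2F(e_0,e_0)=\partial_t^2F,\qquad\nabla^2F(e_0,e_i)=\partial_t(t^{-1}\partial_{y_i}F),\qquad\nabla^2F(e_i,e_k)=t^{-2}\partial_{y_i}\partial_{y_k}F .$$

The term $t\{|y|^2+\xi\}$ contributes only the last block, which is at least $\frac3{10}\mathrm{Id}$. For $\Lambda$, the first entry is at least $c\ell^4$, because some $b_j(y)\ge1$. Its mixed entries are $O(\ell^3)$, and its last block is $O(\ell^2)$. The term $-\theta x_d^2$ subtracts $2\theta$ from the first entry.

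The Schur complement of the last block is therefore at least $c\ell^4-2\theta-O(\ell^6)$. This is positive for small $c_1$ and $\ell$, so $-\log g_\sigma$ is convex on $2Q$.

**Step 3:** *Show that the mixture is indistinguishable from $f_\theta$.*

For an independent copy $\sigma'$, let $R_i$ be the integral of $f_\theta v_\sigma v_{\sigma'}$ over $\{y/\ell\in i+[0,1)^{d-1}\}$. There are $O(\ell^{-(d-1)})$ nonzero terms. Each has mean zero and is $O(\ell^{d+3})$.

The variable $R_i$ depends only on the signs indexed by $i+\{0,1\}^{d-1}$. So the terms within each of the $2^{d-1}$ parity classes of $i$ are independent. By (11), Hölder's inequality and Hoeffding's lemma, the mixture likelihood ratio has second moment
$$\mathbb E\exp\Big(2n\sum_iR_i\Big)\le\exp(Cn^2\ell^{d+7}).$$
Take $\ell=c_2n^{-2/(d+7)}$ with $c_2$ small. The null mixture is then within total variation distance $\eta/2$ of the alternative. Step 2 allows every $\theta\le c_1c_2^4n^{-8/(d+7)}$. ∎

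Theorem 3 gives the lower bound in the fourth regime of Theorem 1. The other regimes use adaptations of classical constructions. In both, $x_j$ ranges over the centers of a grid of side $h$ in $Q$, and all densities are supported on $2Q$.

**The first regime.** We follow the random-sign method of Ingster and Suslina (2003). Let $b\in C_c^\infty((-\frac12,\frac12)^d)$ have positive definite Hessian on one ball and negative definite Hessian on another. Compare the uniform density with
$$f_\sigma(x)=4^{-d}\Big\{1+h^s\sum_j\sigma_j\,b\big((x-x_j)/h\big)\Big\}.$$
The functions $\log f_\sigma$ are bounded in $C^s$. For small $h$, Lemma 3 applies on a fixed fraction of every grid cube, whatever its sign. Hence $\delta(f_\sigma)\gtrsim h^s$. By (11), the mixture likelihood ratio has second moment at most $\exp(Cn^2h^{4s+d})$. Taking $h$ to be a small multiple of $n^{-2/(4s+d)}$ gives $\varepsilon_n^*\gtrsim n^{-2s/(4s+d)}$.

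**The second and third regimes.** We match moments, as in Lepski et al. (1999) and Juditsky and Nemirovski (2002). Put $r=\max(s,2)$, $h\asymp n^{-1/(2r+d)}$ and $m=\lceil\log n\rceil$.

By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $m$ satisfies $|p(1+m^{-2})|\le4\max_{[0,1]}|p|$. By Hahn–Banach, evaluation at $1+m^{-2}$ is represented on these polynomials by a signed measure $\nu$ on $[0,1]$ of total variation at most $4$. Let $\pi_0$ be proportional to $\nu_+$. Let $\pi_1$ be proportional to $\nu_-$ plus a unit mass at $1+m^{-2}$. These probability measures share their first $m$ moments, and $\pi_1(\{1+m^{-2}\})\ge1/4$.

Let $\Psi$ be a smooth convex function on $\mathbb R^d$ that is constant near the origin and equals $|y|^2/2$ for $|y|\ge1/3$. Put $b=\Psi-|y|^2/2$ and
$$f_\vartheta(x)=c_h\exp\Big\{-\tfrac12h^{r-2}|x|^2-h^r\sum_j\vartheta_j\,b\big((x-x_j)/h\big)\Big\},$$
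where $c_h$ normalizes the function at $\vartheta=0$. For $\vartheta_j\in[0,2]$, these log densities are bounded in $C^s$.

If all $\vartheta_j\in[0,1]$, then $f_\vartheta$ is log-concave. If $\vartheta_j=1+m^{-2}$, then $\nabla^2\log f_\vartheta=m^{-2}h^{r-2}\mathrm{Id}$ on a ball of radius $ch$ about $x_j$. When the $\vartheta_j$ are iid from $\pi_1$, this occurs in at least a fifth of the cubes with probability $1-o(1)$. Lemma 3 then gives $\delta(f_\vartheta)\gtrsim h^r/m^2$.

It remains to compare the two mixtures, which are products over the cubes. On one cube, with the reference $\vartheta=0$, the right side of (11) is an entire function of $(\vartheta_j,\vartheta_j')$. Since $nh^{2r+d}\asymp1$, it is bounded by a constant for complex $|\vartheta_j|,|\vartheta_j'|\le8$. Its Taylor coefficient of order $(i,k)$ is thus $O(8^{-i-k})$.

We integrate this function against $(\pi_1-\pi_0)^{\otimes2}$. Only terms with $i,k>m$ survive, so the integral is $O(16^{-m})$. This integral is the squared $L^2$ distance between the two mixture likelihood ratios on the cube. The total variation distance is therefore $O(4^{-m})$ per cube, and $O(h^{-d}4^{-m})=o(1)$ overall. Hence $\varepsilon_n^*\gtrsim n^{-r/(2r+d)}(\log n)^{-2}$. This completes the proof of Theorem 1. ∎

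### A.6 The Universal LRT

*Proof of Theorem 4.* We use overfitting at the spacing of the data, a phenomenon known for convex least squares (Kur et al., 2024). Let $g_0\propto e^{-\Psi}\mathbf 1_{2Q}$, with $\Psi$ as above. Given $m=\lfloor n/2\rfloor$ points $y_i\in2Q$, let $\Psi_m$ be the largest convex function with $\Psi_m(y_i)\le\Psi(y_i)$. It is infinite outside their convex hull. Inside the hull,
$$\Psi_m(x)-\Psi(x)=\min\sum_i\lambda_i\{\Psi(y_i)-\Psi(x)-\nabla\Psi(x)\cdot(y_i-x)\}\ge0,$$
where the minimum is over convex representations $x=\sum_i\lambda_iy_i$.

For $|x|\ge1/2$, each term in braces is at least $c|y_i-x|^2$. A fixed fraction of such $x\in2Q$ are at distance at least $cm^{-1/d}$ from every $y_i$. Hence
$$\int e^{-\Psi_m}\le(1-cm^{-2/d})\int_{2Q}e^{-\Psi}.$$
Normalizing $e^{-\Psi_m}$ shows that the maximum log-concave likelihood almost surely exceeds the likelihood of $g_0$ by a factor of at least $\exp(cn^{1-2/d})$.

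Under $g_0$, the universal statistic therefore has mean at most $\exp(-cn^{1-2/d})$, for any numerator and any average over splits. By Markov's inequality, the same bound holds for the rejection probability.

Now let $f\propto g_0e^{\theta|x|^2}$. Since $\Psi$ is constant near the origin, Lemma 3 gives $\delta(f)\gtrsim\theta$. Also $\int f^2/g_0\le1+C\theta^2$. By the Cauchy–Schwarz inequality, the squared rejection probability under $f$ is at most $\exp(Cn\theta^2-cn^{1-2/d})$. This tends to zero when $d\ge3$ and $\theta$ is a small multiple of $n^{-1/d}$. ∎
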